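# Minimax Regret of Online Task Assignment for Wireless Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ frames, a learner assigns the $N$ tasks of a graph with $E$ edges to $M$ devices and observes the adversarial rewards of the nodes and edges under that assignment. Kao, Wright, Krishnamachari and Bai introduced this problem and obtained regret $O(EM\sqrt{NT\ln M})$ for connected graphs. The best bound we know of, $O(EM\sqrt T)$, comes from the general theory of combinatorial semi-bandits. We prove that regret $\tilde O\big(E\sqrt{MT}+N^{1/3}(EMT)^{2/3}\big)$ is attainable on every connected task graph. On dense graphs this is smaller by a factor of up to $\sqrt M$, ignoring logarithms. We also prove that the minimum of this bound, the semi-bandit bound and the trivial bound is optimal up to logarithmic factors, for all $N$, $M$, $T$ and $E\ge N-1$. The results concern regret only. Our strategy is obtained through minimax duality and does not run in polynomial time.

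## I. Introduction

An application that is too demanding for one wireless device can be split into tasks and spread over several. The value of an assignment depends on the load of each device and the quality of each link, and both change unpredictably. Kao et al. [1] modeled this as an adversarial bandit problem with $M^N$ arms. Their algorithm, MABSTA, has regret at most
$$2.63\sqrt{(N+E)(N+EM)MNT\ln M}.\tag{1}$$

This bound is linear in the number of devices, and so is the sharper bound from semi-bandit theory. The reason is that each edge has $M^2$ possible device pairs, of which one is observed per frame. Neither bound says anything until about $M^2$ frames have passed. We show that this delay is often unnecessary, and we determine by how much it can be shortened.

### A. Why can a dense task graph be learned faster?

To judge whether task $i$ belongs on device $a$, the learner needs a sum of rewards over the neighbors of $i$. It does not need each term. If $i$ has many neighbors and a small fraction of them try random devices, this sum can be estimated for every placement of the neighbors at once.

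The difficulty is that tasks cannot be judged one at a time. The learner's uncertainty about different tasks may be strongly correlated, and a better assignment may require many tasks to move together. Our analysis handles these correlations at all scales.

### B. Contributions

**A regret bound below the semi-bandit rate:** For every task graph and every sequence of rewards, we obtain regret $\tilde O\big((N+E)\sqrt{MT}+N^{1/3}(EMT)^{2/3}\big)$.

**A matching lower bound:** We determine the worst-case regret in all four parameters up to logarithmic factors, for $E\ge N-1$. It has a $T^{2/3}$ phase between two $\sqrt T$ phases.

**The rate of every dense graph and every sparse connected graph:** The lower bound holds for each graph with $E=\Omega(N^2)$ and each connected graph with $E=O(N)$, including all trees.

## II. Background on Combinatorial Semi-Bandits

In a combinatorial semi-bandit, the learner selects $m$ of $n$ items subject to a constraint and observes the reward of each selected item. Audibert, Bubeck and Lugosi [2] proved that mirror descent has regret at most $2\sqrt{2mnT}$ for every constraint. Task assignment has $m=N+E$ and $n=NM+EM^2$, which gives
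$$2\sqrt{2(N+E)(NM+EM^2)T}.\tag{2}$$
This already improves (1), and it is the benchmark for our result. The order $\sqrt{mnT}$ is optimal over all constraints, so further progress must use the structure of assignments.

Stochastic versions of the problem appear as multi-agent bandits on coordination graphs [3], [4]. The bounds there grow with the square root of the number of local joint arms, and are therefore also linear in $M$. Rates whose form changes with the horizon are known in the different setting of feedback graphs [5].

Our upper bound uses the information-theoretic analysis of posterior sampling due to Russo and Van Roy [6], and its transfer to adversarial problems by Bubeck et al. [7]. Bubeck and Sellke [8] recovered the semi-bandit rate in this way, up to logarithms, using entropies of single coordinates. We use entropies of random sets of coordinates at every density. Conditioning on random coordinates to weaken correlations is known as pinning or correlation rounding [9], [10]. Our use of Shearer's inequality follows Gavinsky et al. [11].

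Our lower bound uses two priors with matching moments, a standard device in functional estimation [12], [13]. Placing them on the squares is reminiscent of Špalek's dual polynomial for OR [14].

## III. Problem Formulation

We use the model of [1]. The task graph $G=([N],\mathcal E)$ is a known simple directed acyclic graph with $E=|\mathcal E|\ge1$ edges. We write $i\to j$ for $(i,j)\in\mathcal E$. There are $M\ge2$ devices. As in the proof of (1), every assignment in $[M]^N$ is feasible.

Before play, an adversary fixes node rewards $r_i^t(a)\in[0,1]$ and edge rewards $r_{ij}^t(a,b)\in[0,1]$ for all frames $t\le T$ and devices $a,b$. In frame $t$, assignment $y$ earns
$$R^t(y)=\sum_i r_i^t(y_i)+\sum_{i\to j}r_{ij}^t(y_i,y_j).$$
The learner knows $T$, chooses $y^t$, and observes the $N+E$ terms of $R^t(y^t)$. Its regret is
$$\max_y\sum_tR^t(y)-\mathbb E\sum_tR^t(y^t).$$
Let $\mathcal R(G,M,T)$ be the smallest regret that a randomized strategy can guarantee for all reward sequences.

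We put $L=\ln(NM)$ and $\Lambda=\ln(NMT)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## IV. Posterior Sampling with Per-Task Probing

Suppose first that the whole reward sequence is binary and drawn from a known prior. No independence across frames, tasks or edges is assumed. Let $Y$ be the best assignment in hindsight, with ties broken by a fixed rule.

**Algorithm 1** (parameter $0<h\le1/M$). In each frame:

1. Let $p$ be the law of $Y$ given the history, and draw $x\sim p$.
2. Independently for each task $i$, draw a fair bit $\chi_i$ and an independent probe $\pi_i\in\{0\}\cup[M]$, where $\mathbb P(\pi_i=a)=h$ for each $a\in[M]$.
3. Run task $i$ on $\pi_i$ if $\chi_i=1$, $\pi_i\ne0$ and $i$ is not isolated. Otherwise run it on $x_i$.

MABSTA explores by randomizing all tasks together. Here tasks explore separately, so the learner sees edges with one exploring endpoint and one exploiting endpoint.

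**Theorem 1.** *There is an absolute constant $C$ such that, for every task graph, every prior and every $h\in(0,1/M]$, the regret of Algorithm 1 averaged over the prior is at most*
$$2EMhT+C\Lambda^{3/2}\sqrt{MT}\left(N+E+\sqrt{\Lambda NE/h}\right).\tag{3}$$
*Moreover, there is a strategy whose regret is at most (3) for every sequence of rewards in $[0,1]$.*

The proof is in Appendix A. The strategy in the second statement needs no prior. It is the solution of a finite zero-sum game, and we make no claim of efficiency. On general graphs, even finding the best fixed assignment includes Max-Cut as a special case.

**Corollary 1.** *For every task graph,*
$$\mathcal R(G,M,T)\lesssim L^{3/2}\left((N+E)\sqrt{MT}+N^{1/3}(EMT)^{2/3}\right).$$

*Proof.* Since $N+E\le N^2$, the bound (2) is $\lesssim(N+E)\sqrt{MT}+NM\sqrt{ET}$. This proves the claim when $T\ge N^4M^2$.

Otherwise $\Lambda\lesssim L$. Put $h=(\Lambda^4N/(EMT))^{1/3}$. If $h\le1/M$, apply Theorem 1. If $h>1/M$, ignore the edges and apply the algorithm of [2] to the node rewards. The regret is then $\lesssim N\sqrt{MT}+ET$, and $ET\le EMhT=\Lambda^{4/3}N^{1/3}(EMT)^{2/3}$. ∎

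For $E=\Theta(N^2)$, the worst case singled out in [1], the guarantees compare as follows. The learning time is the horizon at which the guaranteed regret per frame and per edge falls to $\varepsilon$. Logarithms are omitted.

| | Regret | Learning time |
|---|---|---|
| MABSTA [1] | $N^{5/2}M\sqrt T$ | $NM^2/\varepsilon^2$ |
| Mirror descent [2] | $N^2M\sqrt T$ | $M^2/\varepsilon^2$ |
| Corollary 1 | $N^2\sqrt{MT}+N^{5/3}(MT)^{2/3}$ | $M/\varepsilon^2+M^2/(N\varepsilon^3)$ |

For fixed $\varepsilon$ and $N\ge M$, the learning time drops from quadratic to linear in $M$.

## V. Optimality of the Regret Bound

Define
$$\Psi=\min\left\{ET,\ \ EM\sqrt T,\ \ E\sqrt{MT}+N^{1/3}(EMT)^{2/3}\right\}.$$

**Theorem 2.** *Let $N\ge2$ and $N-1\le E\le\binom N2$. Every task graph with $N$ tasks and $E$ edges satisfies $\mathcal R(G,M,T)\lesssim L^{3/2}\Psi$. Conversely:*

*(a) Some such graph satisfies $\mathcal R(G,M,T)\gtrsim\Psi/L^2$ for all $M$ and $T$.*

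*(b) For each $\beta>0$ there is $c_\beta>0$ such that $\mathcal R(G,M,T)\ge c_\beta\Psi/L^2$ for every such graph with $E\ge\beta N^2$, and for every connected one with $E\le N/\beta$.*

The proof is in Appendix B. With $\bar d=E/N$, the rate $\Psi/E$ has the following order, capped at $T$.

| Horizon | Regret per edge |
|---|---|
| $T\le\bar d^{\,2}/M$ | $\sqrt{MT}$ |
| $\bar d^{\,2}/M\le T\le\bar d^{\,2}M^2$ | $(M^2T^2/\bar d)^{1/3}$ |
| $T\ge\bar d^{\,2}M^2$ | $M\sqrt T$ |

### A. Trees and other sparse task graphs

When $\bar d$ is bounded, $\Psi$ has order $E\min\{T,M\sqrt T\}$. Thus (2), capped by the trivial bound, is optimal up to logarithms on every tree. This includes stars, where all edges share one task and cannot be treated as independent bandits.

### B. Denser task graphs

As $\bar d$ grows, the first two phases appear. In the first, the problem is essentially as easy as if each edge reward depended on only one endpoint. In the second, the cost of probing dominates. In the third, the semi-bandit rate is optimal again. Between the two density ranges of part (b), Theorem 2 gives the rate of the hardest graph, and individual graphs may be easier.

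## VI. Conclusion

On a dense task graph, a learner can find good assignments long before it has tried every device pair on every edge. We have quantified this effect and shown that the resulting rate is optimal up to logarithmic factors. It remains open to remove those factors, to find the rate of each graph of intermediate density, and to identify dense families on which the rate can be attained efficiently.

## Appendix A. Proof of Theorem 1

We use two standard facts about relative entropy.

* *Variational inequality:* $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
* *Shearer's inequality* (see [11]): if $Q$ is uniform on $\{\pm1\}^n$ and each coordinate lies in at most $m$ of the sets $A_j$, then the marginals of any law $P$ satisfy $\sum_j\mathrm{KL}(P_{A_j}\|Q_{A_j})\le m\,\mathrm{KL}(P\|Q)$.

Until we sum over time, we fix one frame and condition on the history. Let $r$ be the reward table of this frame, and let $\omega=(x,\chi,\pi)$, which is independent of $(Y,r)$. Let $O$ consist of $\omega$ and the rewards observed in the frame.

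**Importance weights.** With $p_i$ the law of $Y_i$, put
$$\zeta_i(a)=\frac{2(1-\chi_i)\mathbf 1\{x_i=a\}}{p_i(a)},\qquad \xi_i(a)=\frac{2\chi_i\mathbf 1\{\pi_i=a\}}{h}.$$
We evaluate $\zeta_i(a)$ only where $p_i(a)>0$. Both weights have mean one, and $\zeta_i$ is independent of $(\xi_j)_{j\ne i}$. If $w\sim p$ is independent of $\omega$, then
$$\mathbb E\zeta_i(w_i)^2\le2M,\qquad \mathbb E\xi_i(a)^2=2/h.\tag{4}$$
The products $\zeta_i(a)r_i(a)$, $\zeta_i(a)\xi_j(b)r_{ij}(a,b)$ and $\xi_i(a)\zeta_j(b)r_{ij}(a,b)$ are functions of $O$, because each vanishes unless its reward was observed.

**A resampled table.** Draw $\tilde r$ from the law of $r$ given $O$, using fresh randomness, and put $W=(\omega,\tilde r)$. Then $W$ has the law of $(\omega,r)$, so $\omega$ and $\tilde r$ are independent. The three products above are unchanged if $\tilde r$ replaces $r$. Also, $W$ determines $O$ and is generated from $O$ by fresh randomness. Hence, for all sets of tasks $J$ and $A$,
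$$I(Y_J;W\mid Y_A)=I(Y_J;O\mid Y_A).\tag{5}$$

**Random sets of tasks.** Let $D=\lceil E/N\rceil$. Give a task of out-degree $d_i$ exactly $\lfloor d_i/D\rfloor+1$ *ports*, and attach each of its outgoing edges $i\to j$ to one of them, denoted $q(ij)$, with at most $D$ edges per port. There are at most $2N$ ports. The edges entering a given task have distinct ports.

Give each port an independent uniform *mark* in $[0,1]$. Let $K=\lceil\log_2(2NT)\rceil$ and $\rho_s=2^{s-K}$ for $0\le s\le K$. Let $S_s$ be the set of tasks owning a port with mark at most $\rho_s$. Then
$$S_K=[N],\qquad \mathbb P(S_0\ne\emptyset)\le1/T,\qquad \mathbb E|S_s|\le2N\rho_s.\tag{6}$$
Marks are used only in the analysis and are independent of $(Y,r,W)$. Mutual informations involving these sets are understood to be conditional on the marks.

**Copies.** An *$A$-copy* is a fresh sample from $p$ conditioned to agree with $Y$ on $A$. For sets $S\subseteq S'$ determined by the marks, let $Z$ and $U$ be $S$-copies and let $Z'$ be an $S'$-copy, all conditionally independent. Each of $Z,Z',U$, taken alone, has law $p$ and is independent of the marks. The pairs $(Y,U)$, $(Z,U)$ and $(Z',U)$ have the same law and are independent of $\omega$.

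### A. Proof of lemmas

**Lemma 1.** *For any laws $P,Q$ and any function $f$,*
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q)}.$$

*Proof.* In terms of densities, $P-Q=(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)$. Apply Cauchy–Schwarz, then $(\sqrt P+\sqrt Q)^2\le2(P+Q)$ and $\int(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. ∎

**Lemma 2.** *Let $J\subseteq[N]$, and write $f(z)$ for a function $f(z_J,U,W)$. Suppose that $|f|\le\bar f(z_J,U,\omega)$ and $\mathbb E\bar f(Y_J,U,\omega)^2\le v$. Then*
$$|\mathbb Ef(Z')-\mathbb Ef(Z)|\le2\sqrt v\left(\sqrt{I(Y_J;O\mid Y_S)}+\sqrt{I(Y_J;O\mid Y_{S'})}\right).$$

*Proof.* Compare the law of $(\text{marks},Y_{S'},U,W,Y_J)$ with the law in which $Z'_J$ replaces $Y_J$. Their relative entropy is $I(Y_J;U,W\mid Y_{S'})$. Since $U$ is generated from the marks and $Y_S$ by fresh randomness, this equals $I(Y_J;O\mid Y_{S'})$ by (5). Under both laws $\mathbb Ef^2\le v$. Lemma 1 gives
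$$|\mathbb Ef(Y)-\mathbb Ef(Z')|\le2\sqrt{v\,I(Y_J;O\mid Y_{S'})}.$$
The same argument applies to $Z$ and $S$. ∎

The next lemma is the main step. It controls the noise of the probes. For an edge $i\to j$, define
$$\delta_{ij}(z)=2\chi_j\big[\zeta_i(z_i)\tilde r_{ij}(z_i,z_j)-\zeta_i(U_i)\tilde r_{ij}(U_i,z_j)\big],$$
and put
$$B(z)=\sum_{i\to j}\left(\frac{\mathbf 1\{\pi_j=z_j\}}h-1\right)\delta_{ij}(z).$$

**Lemma 3.** *Let $S=S_s$, $S'=S_{s+1}$ and $\rho=\rho_s$, where $s<K$. For $z=Z$ and for $z=Z'$,*
$$|\mathbb EB(z)|\lesssim\sqrt{\frac{EM}{\rho}\left(\frac\Lambda h+D\right)\left(I(Y_{S'};O)+\frac{N\rho}T\right)}.$$

*Proof.* Write $I=I(Y_{S'};O)$, $\iota=\rho/T$ and $H_j=\mathbf 1\{\pi_j=z_j\}$. Give each port $q$ a new independent uniform mark, and set
$$\eta_q=\frac{\mathbf 1\{\text{new mark}\le\rho\}-\mathbf 1\{\text{original mark}\le\rho\}}\rho.$$
Let $\sigma_q$ be the sign of $\eta_q$, or a fresh fair sign if $\eta_q=0$. Let $\Theta$ consist of all marks, $\sigma$, $z$ and $U$.

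Let $P$ be the law of $(\Theta,W)$, and let $Q$ be the product of its two marginals. Unlabeled expectations are under $P$. The variable $\Theta$ is generated from the original marks and $Y_{S'}$ by fresh randomness. Data processing and (5) therefore give
$$\mathrm{KL}(P\|Q)\le I.$$
A probe equals any given device with probability $h$. Consequently:

* Under both laws, the $H_j$ are independent Bernoulli$(h)$ variables, and $\Theta$, $(x,\chi)$ and $H$ are mutually independent.
* Under $Q$, the variables $\Theta$, $(x,\chi,\tilde r)$ and $H$ are mutually independent.

*Step 1: symmetrization.* If the original mark of $q(ij)$ is at most $\rho$, then $i\in S$. In that case $z_i=U_i$ and $\delta_{ij}(z)=0$. Hence averaging $\eta_{q(ij)}\delta_{ij}(z)$ over the new marks always gives $\delta_{ij}(z)$. It therefore suffices to bound
$$\Big|\mathbb E\sum_j\chi_j(H_j/h-1)X_j(z_j)\Big|,\qquad X_j(b)=\sum_{i:\,i\to j}\eta_{q(ij)}\zeta_i(w_i)\tilde r_{ij}(w_i,b),\tag{7}$$
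separately for $w=z$ and $w=U$. Fix one of these choices and put
$$v_j=\sum_{i:\,i\to j}\eta_{q(ij)}^2\zeta_i(w_i)^2,\qquad \tau_j=2\sqrt{v_j\ln(2M/\iota)}.$$
We have $\ln(2M/\iota)\lesssim\Lambda$. Since $w$, $\eta$ and $\omega$ are mutually independent and $\mathbb E\eta_q^2\le2/\rho$, (4) gives
$$V:=\sum_j\mathbb Ev_j\le4EM/\rho.$$
Let $\bar X_j$ be $X_j(z_j)$ clipped to $[-\tau_j,\tau_j]$. The clipping error is at most
$$\Gamma_j=\big(\max_b|X_j(b)|-\tau_j\big)_+.$$

*Step 2: the clipped part.* The variable $\chi_j\bar X_j$ is a function of $\Xi=(\Theta,x,\chi,\tilde r)$. The $H_j$ are independent, and $H$ is independent of $\Xi$ under $Q$. Thus
$$\sum_jI(H_j;\Xi)\le I(H;\Xi)\le\mathrm{KL}(P\|Q)\le I.$$
Apply Lemma 1 to $\chi_j(H_j/h-1)\bar X_j$, comparing the $P$-law of $(H_j,\Xi)$ with the product of its marginals. The mean under the product is zero. Under both laws $\tau_j$ is independent of $H_j$, so the second moment is at most $\mathbb E\tau_j^2/h$. The clipped part of (7) is therefore at most
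$$2\sum_j\sqrt{I(H_j;\Xi)\,\mathbb E\tau_j^2/h}\ \lesssim\ \sqrt{\Lambda VI/h}.\tag{8}$$

*Step 3: the clipping error.* Let $\mathcal G=(w,|\eta|,x,\chi,\tilde r,H)$. Under $Q$, the signs $\sigma$ are uniform given $\mathcal G$, because $w$ is independent of the marks. Let $\kappa$ be the relative entropy of the $P$-law of $\sigma$ given $\mathcal G$ with respect to the uniform law. The chain rule gives $\mathbb E\kappa\le I$. Define $\kappa_j$ in the same way, using only the ports of edges entering $j$.

Given $\mathcal G$, each $X_j(b)$ is a linear form in these signs whose squared coefficients sum to at most $v_j$. Suppose $v_j>0$. With $g$ a standard Gaussian,
$$\mathbb E_Q\big[e^{X_j(b)^2/(4v_j)}\mid\mathcal G\big]=\mathbb E_g\mathbb E_Q\big[e^{gX_j(b)/\sqrt{2v_j}}\mid\mathcal G\big]\le\mathbb E_ge^{g^2/4}=\sqrt2.$$
Also,
$$e^{\Gamma_j^2/(4v_j)}\le1+e^{-\tau_j^2/(4v_j)}\sum_be^{X_j(b)^2/(4v_j)},$$
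so the left side has conditional $Q$-mean at most $1+\iota$. The variational inequality now gives
$$\mathbb E[\Gamma_j\mid\mathcal G]\le2\sqrt{v_j(\kappa_j+\iota)}.\tag{9}$$
This is trivially true when $v_j=0$.

For a port $q$, let $m_q$ count its edges $i\to j$ with $H_j=1$, and let $m=1+\max_qm_q$. Applying Shearer's inequality conditionally on $\mathcal G$,
$$\sum_j(\kappa_j+\iota)\le D(\kappa+N\iota),\qquad \sum_jH_j(\kappa_j+\iota)\le m(\kappa+N\iota).$$
By (9), Cauchy–Schwarz and the independence of $H$ from $(v_j)$,
$$\mathbb E\sum_j\Gamma_j\le2\sqrt{DV(I+N\iota)},\qquad \mathbb E\sum_j\frac{H_j\Gamma_j}h\le\frac2h\sqrt{(I+N\iota)\sum_j\mathbb Ev_j\,\mathbb E[mH_j]}.$$
Finally,
$$\mathbb E\max_qm_q\le\ln\sum_q\mathbb Ee^{m_q}\le\ln(2N)+2hD.$$
Forcing $H_j=1$ increases each $m_q$ by at most one, so $\mathbb E[mH_j]\lesssim h(\Lambda+hD)$. The clipping error thus contributes $\lesssim\sqrt{V(\Lambda/h+D)(I+N\iota)}$ to (7). Together with (8), this proves the lemma. ∎

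### B. Proof of Theorem 1

*Probing.* At most $2E$ tasks are not isolated, and each departs from $x$ with probability at most $Mh/2$. Each edge is affected with probability at most $Mh$. Probing therefore costs at most $2EMhT$ in total. It remains to bound the regret of the samples $x$.

*Total information.* For fixed sets $J$ and $A$, the chain rule gives
$$\sum_t\mathbb E\,I_t(Y_J;O_t\mid Y_A)\le|J|\ln M,\tag{10}$$
where $I_t$ is computed given the history before frame $t$. The algorithm does not use the marks, and their law is the same in each frame. We may therefore average (10) over sets determined by the marks. We will combine (10) with $\sum_t\mathbb E\sqrt{I_t}\le\sqrt{T\sum_t\mathbb EI_t}$.

*Node rewards.* Apply Lemma 2 with $S=\emptyset$, $S'=[N]$, $J=\{i\}$, $f(z)=\zeta_i(z_i)\tilde r_i(z_i)$ and $v=2M$. Here $\mathbb Ef(Z')=\mathbb Er_i(Y_i)$ and $\mathbb Ef(Z)=\mathbb Er_i(x_i)$. By (10), the node rewards contribute $\lesssim N\sqrt{MT\ln M}$.

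*Edge rewards.* Let $F(z)=\sum_{i\to j}r_{ij}(z_i,z_j)$, and let $\phi_s$ be the expectation of $F$ at an $S_s$-copy. By (6),
$$\mathbb EF(Y)-\mathbb EF(x)\le\frac ET+\sum_{s<K}(\phi_{s+1}-\phi_s).\tag{11}$$
Fix $s$, take $S=S_s$ and $S'=S_{s+1}$, and define
$$A_j(z)=\zeta_j(z_j)\sum_{i:\,i\to j}\xi_i(U_i)\tilde r_{ij}(U_i,z_j),\qquad \hat F(z)=\sum_jA_j(z)+\sum_{i\to j}\delta_{ij}(z)+B(z).$$
The contribution of the edge $i\to j$ to $\hat F(z)$ is
$$\xi_i(U_i)\zeta_j(z_j)\tilde r_{ij}(U_i,z_j)+\zeta_i(z_i)\xi_j(z_j)\tilde r_{ij}(z_i,z_j)-\zeta_i(U_i)\xi_j(z_j)\tilde r_{ij}(U_i,z_j).$$
All three terms are unchanged if $r$ replaces $\tilde r$. Since $\omega$ is independent of $(r,Z,Z',U)$, averaging over $\omega$ then leaves $r_{ij}(z_i,z_j)$, for $z=Z$ and for $z=Z'$. Hence
$$\phi_{s+1}-\phi_s=\mathbb E\hat F(Z')-\mathbb E\hat F(Z).$$
We bound the three parts of $\hat F$ in turn, summed over all frames.

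1. Let $n_j$ be the in-degree of $j$. By (4), Lemma 2 applies to $A_j$ with $J=\{j\}$ and $v=2M(n_j^2+2n_j/h)$. Since $\sum_jn_j=E$ and $\sum_j\sqrt{n_j}\le\sqrt{NE}$, these terms contribute $\lesssim\sqrt{MT\ln M}\,\big(E+\sqrt{NE/h}\big)$.

2. Lemma 2 applies to $\delta_{ij}$ with $J=\{i,j\}$, envelope $2\chi_j(\zeta_i(z_i)+\zeta_i(U_i))$ and $v=16M$. These terms contribute $\lesssim E\sqrt{MT\ln M}$.

3. By (6) and (10), $\sum_t\mathbb EI_t(Y_{S'};O_t)\le4N\rho_s\ln M$. The factor $\rho_s$ cancels the factor $1/\rho_s$ in Lemma 3, so $B$ contributes $\lesssim\sqrt{MT\ln M}\,\sqrt{NE(\Lambda/h+D)}$.

We have $NED\le(N+E)^2$ and $K\lesssim\Lambda$. Summing over $s$ in (11) proves (3) for every prior.

*Removing the prior.* With binary rewards there are finitely many reward sequences and finitely many deterministic strategies. We have shown that every prior has a response with expected regret at most (3). By von Neumann's minimax theorem, one randomized strategy has regret at most (3) on every binary sequence.

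For rewards in $[0,1]$, give this strategy an independent Bernoulli variable with the same mean in place of each observed reward. This is equivalent to rounding the whole sequence in advance. The learner's expected true reward equals its expected rounded reward. The expected maximum of the rounded totals is at least the maximum of the true totals. The same bound follows. ∎

## Appendix B. Proof of Theorem 2

We use the following result of Auer et al. [15, Theorem 5.1]. For a bandit with $n\ge2$ arms, there is a distribution of reward sequences under which every strategy has expected regret at least $\frac1{20}\min\{T,\sqrt{nT}\}$.

Lower bounds add over independent random instances whose rewards depend on the devices of disjoint sets of tasks. Indeed, the best total reward is then a sum, and a learner for one instance can simulate the others. This has two consequences.

First, give each task an independent $M$-armed instance, and pay its reward on every outgoing edge. Any subgraph with $E'$ edges then forces regret at least
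$$\tfrac1{20}E'\min\{T,\sqrt{MT}\}.\tag{12}$$
Second, a single edge is an $M^2$-armed bandit. A matching with $E'$ edges therefore forces regret at least
$$\tfrac1{20}E'\min\{T,M\sqrt T\}.\tag{13}$$

### A. Proof of lemmas

For $\theta\in\{0,1\}^M$ and $0<\epsilon\le1/4$, let *bandit $\theta$* have Bernoulli arms with means $1/2+\epsilon\theta_a$.

**Lemma 4.** *Let $k\ge1$ be an integer with $2k^2\le M$. There are laws $\mu_0,\mu_1$ on $\{0,1\}^M$ with the following properties.*

*(i) $\mu_1(\theta\ne0)-\mu_0(\theta\ne0)\ge g:=1/(2\sqrt k)$.*

*(ii) For any adaptive procedure making at most $n_0:=M/(128k\epsilon)^2$ pulls, the laws of its transcript under $\mu_0$ and $\mu_1$ are within total variation distance $\frac12e^{-k/3}$.*

*Proof.* Let $J+k$ be Binomial$(2k,1/2)$. Given $J$, let the $\theta_a$ be independent Bernoulli$(q)$ variables, where $q=2J^2/M\le q_0:=2k^2/M$. Define $\mu_0$ by conditioning on even $J$, and $\mu_1$ by conditioning on odd $J$.

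A finite difference of order $2k$ annihilates polynomials of smaller degree, so $\mathbb E[(-1)^JJ^{2r}]=0$ for $0\le r<k$. Hence each parity has probability $1/2$, and the moments of $q$ of order below $k$ agree under the two laws.

For (i), put $u_j=\mathbb P(J=j)(1-2j^2/M)^M$. This decreases in $|j|$, and $u_1\le e^{-2}u_0$. The difference in (i) equals
$$2\sum_{j=-k}^k(-1)^ju_j\ \ge\ 2(u_0-2u_1)\ \ge\ u_0=\binom{2k}k4^{-k}\ \ge\ g.$$

For (ii), take as reference the bandit with all means $1/2$. Let $\ell_a$ be the likelihood ratio of mean $1/2+\epsilon$ against mean $1/2$ for the observations from arm $a$. Given $q$, the transcript has likelihood ratio $\prod_a(1+q(\ell_a-1))$.

Expand this in powers of $q$. Terms of degree below $k$ cancel between the two laws. For $r\ge k$, the $r$th moments of $q$ differ by at most $q_0^r\le2^{-k}(2q_0)^r$. The total variation distance is therefore at most
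$$\tfrac12\,2^{-k}\,\mathbb E_{\rm ref}\prod_a\big(1+2q_0\varphi(\ell_a)\big),\qquad \varphi(u)=\sqrt{(u-1)^2+\alpha^2},\quad\alpha=\frac1{32k}.$$
Since $\varphi''=\alpha^2/\varphi^3$ and $u^2\le2\varphi(u)^2/\alpha^2$, we have $u^2\varphi''(u)\le2/\alpha$.

Under the reference, a pull multiplies one $\ell_a$ by $1\pm2\epsilon$ with equal probabilities. By Taylor's theorem and $1-2\epsilon\ge1/2$, it increases $\varphi(\ell_a)$ by at most $16\epsilon^2/\alpha$ in conditional expectation. It thus multiplies the expected product by at most $1+32q_0\epsilon^2/\alpha$. The product starts at $(1+2q_0\alpha)^M$, so its final expectation is at most
$$\exp\big(2q_0\alpha M+32q_0n_0\epsilon^2/\alpha\big)=e^{k/4}.$$
Since $2^{-k}e^{k/4}\le e^{-k/3}$, (ii) follows. ∎

A *$(d,n,\lambda)$-block* is a set of at most $\lambda n$ tasks, divided into $d$ *hubs*, some *anchors* and some *testers*, such that each hub is adjacent to at least $n$ anchors and at least $n$ testers. Edge directions are ignored. Put
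$$\Phi(d)=\min\left\{T,\ M\sqrt T,\ (M^2T^2/d)^{1/3}\right\}.$$

**Lemma 5.** *There is a distribution of rewards on the edges of any $(d,n,\lambda)$-block under which every strategy has expected regret $\gtrsim dn\Phi(d)/(\lambda L^2)$.*

*Proof.* Let $k=\lceil3\ln(4N)\rceil$, so $k\lesssim L$. If $M<2k^2$, the claim follows from (12). If $n<16k\ln(64\sqrt k\,dM)$, then $n\lesssim L^2$. In that case a greedy matching has at least $\min\{d,2n\}\ge d/\lambda$ edges, and the claim follows from (13). Assume that neither case holds. Put
$$\epsilon_0=\Phi(d)/T,\qquad \epsilon=\frac{\epsilon_0}{2^{10}k\sqrt\lambda},$$
and take $\mu_0,\mu_1,g,n_0$ from Lemma 4. Both $T$ and $\epsilon_0dT$ are at most $M^2/\epsilon_0^2$, so
$$2\lambda T+\epsilon dT\le8\lambda M^2/\epsilon_0^2=Mn_0/8.\tag{14}$$

*The instance.* Keep exactly $n$ anchor edges and $n$ tester edges at each hub, and set all other rewards to zero. An anchor edge pays one if its endpoints use the same device, and zero otherwise.

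Draw $b^*$ uniformly from $[M]$. Independently for each tester $i$ and device $b$, draw $\theta^{ib}$ from $\mu_1$ if $b=b^*$, and from $\mu_0$ otherwise. For each frame and each triple $(i,b,a)$, draw one independent bit with mean $1/2+\epsilon\theta^{ib}_a$. This bit is paid on every retained edge joining tester $i$ on device $a$ to a hub on device $b$. Thus bandit $\theta^{ib}$ is pulled at most once per frame, and only when some hub uses $b$.

*The regret.* Call a device *popular* in a frame if more than $n/2$ anchors use it. There are at most $2\lambda$ popular devices. Let $w_t$ be the number of hubs on other devices in frame $t$. Each such hub loses at least $n/2$ on its anchor edges.

Let $V_j(b)$ count the retained testers $i$ of hub $j$ with $\theta^{ib}\ne0$. Compare the learner with the assignment that puts all hubs and anchors on $b^*$ and each tester $i$ on a best arm of $\theta^{ib^*}$. The expected regret is at least
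$$\mathbb E\Big[\frac n2\sum_tw_t+\epsilon\sum_t\sum_{\text{hubs }j}\big(V_j(b^*)-V_j(y_j^t)\big)\Big].$$
By Lemma 4(i) and Hoeffding's inequality, $V_j(b^*)-V_j(b)\ge gn/2$ for all hubs $j$ and all $b\ne b^*$, except with probability $dMe^{-g^2n/4}\le g/32$. These differences are always at least $-n$. The regret is therefore at least
$$\mathbb E\Big[\frac n2\sum_tw_t+\frac{\epsilon gn}2\sum_t\sum_{\text{hubs }j}\mathbf 1\{y_j^t\ne b^*\}\Big]-\frac{\epsilon gndT}{16}.\tag{15}$$

*The learner often misses $b^*$.* Call frame $t$ *early* if $w_1+\dots+w_t\le\epsilon dT$. Let $\mathcal A_b$ be the event that, during the early frames, the hubs use $b$ in at most $n_0$ frames and in at most $dT/2$ hub–frame pairs.

The hubs use at most $2\lambda+w_t$ devices in frame $t$. By (14), at most $M/8$ devices violate the first condition. At most one violates the second. Hence at least $5M/8$ of the events $\mathcal A_b$ hold on every run.

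Let $\mathbb P_b$ be the law given $b^*=b$, and let $\mathbb P_0$ be the law in which all bandits are drawn from $\mu_0$. Stop the run when the hubs choose $b$ for the $(\lfloor n_0\rfloor+1)$st frame, before that frame's rewards are seen. The stopped run determines $\mathcal A_b$ and pulls each $\theta^{ib}$ at most $n_0$ times. Change the law of $\theta^{ib}$ for one tester at a time, treating everything else as internal randomness. Lemma 4(ii) gives
$$|\mathbb P_b(\mathcal A_b)-\mathbb P_0(\mathcal A_b)|\le\tfrac12Ne^{-k/3}\le\tfrac18.$$
Averaging over $b$ shows that $\mathbb P(\mathcal A_{b^*})\ge1/2$.

On $\mathcal A_{b^*}$, either $\sum_tw_t>\epsilon dT$, or all frames are early and at least $dT/2$ hub–frame pairs avoid $b^*$. In both cases the bracket in (15) is at least $\epsilon gndT/4$. The regret is thus at least
$$\frac{\epsilon gndT}{16}\gtrsim\frac{dn\Phi(d)}{k^{3/2}\sqrt\lambda}.\qquad∎$$

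### B. Proof of Theorem 2

Since $N\le2E$, the upper bound follows from Corollary 1, the bound (2) and the trivial bound $(N+E)T$.

For the lower bounds, note that
$$\Psi\le E\min\{T,\sqrt{MT}\}+E\,\Phi(E/N).$$
The first term is covered by (12), so it suffices to force regret of order $E\Phi(E/N)/L^2$. If $N$ is bounded by a constant, which in (b) may depend on $\beta$, one edge suffices by (13). We may therefore assume that $N$ is large.

*Part (a).* Put $n=\lfloor N/4\rfloor$ and $d=\lceil E/(2N)\rceil$. Then $d\le2n$, $d+2n\le N$ and $2dn\le E$. Start from the complete bipartite graph $K_{d,2n}$, add tasks and edges until there are $N$ and $E$ of them, and direct each edge from the smaller index to the larger. This graph contains a $(d,n,4)$-block with $d=\Theta(E/N)$ and $dn=\Theta(E)$. Apply Lemma 5.

*Part (b), dense graphs.* If $E\ge\beta N^2$, at least $\beta N$ tasks have degree at least $\beta N$. Independently make each task a hub, an anchor or a tester, with equal probabilities. By the Chernoff bound, for large $N$ each of these high-degree tasks is, with probability at least $1/4$, a hub with at least $\beta N/6$ neighbors of each other type. The graph therefore contains a block with
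$$d=\lceil\beta N/4\rceil,\qquad n=\lceil\beta N/6\rceil,\qquad\lambda=6/\beta.$$
Apply Lemma 5.

*Part (b), sparse graphs.* Root a spanning tree, and split its edges according to the parity of the depth of the parent. One class is a union of vertex-disjoint stars with at least $(N-1)/2$ edges in total. A star with $m\ge2$ edges is a $(1,\lfloor m/2\rfloor,4)$-block, and a star with one edge is covered by (13). Adding the bounds for the stars gives regret $\gtrsim N\Phi(1)/L^2$. Finally, $N\ge\beta E$ and $\Phi(1)=\min\{T,M\sqrt T\}\ge\Phi(E/N)$. ∎
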